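# A short proof of the detection boundary for rare and weak genetic effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Sun, He, Cho, Zhao and Jin (2014) determined when rare and weak genetic effects can be detected in an additive model with correlated genotypes. Below an explicit curve every test fails, and above it Higher Criticism succeeds even if the error variance is unknown. We give a short, self-contained proof of both statements. The impossibility result follows from one fractional moment of the likelihood ratio. Nothing is truncated, and one computation covers both branches of the curve. The power result follows from one variance inequality, which holds for every mean vector and so serves under both hypotheses. The argument also weakens the logarithmic factor in the first statement and removes an assumption from the second.

*Key words:* Detection boundary, Higher Criticism, rare and weak effects, fractional moments, change of measure.

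## 1. Introduction

A genome-wide association study often asks whether a set of SNPs contains any variant that influences a trait. The effects may be too weak to locate one at a time and still be visible together. For $L$ SNPs typed in $n$ individuals, Wu et al. (2014) study this question in the additive model

$$
Y=\beta_0\mathbf 1+\beta_1X_1+\cdots+\beta_LX_L+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{1}
$$

The null hypothesis $H_0$ is that $\beta_1=\cdots=\beta_L=0$. Under the alternative $H_1$, a few of these coefficients are nonzero. Their main result has two components: a detection boundary below which all tests fail (their Theorem 1), and the full power of Higher Criticism (HC) above it (their Proposition 1 and Theorem 2). We reprove both.

The boundary goes back to Ingster (1997) and Donoho and Jin (2004) for normal means. It was extended to regression by Ingster, Tsybakov and Verzelen (2010) and by Arias-Castro, Candès and Plan (2011), whose framework is the closest to the present one. For independent coordinates, the Hellinger distance gives a short lower bound [Cai and Wu (2014)], but a correlated design has no product structure. The established method is then to truncate the likelihood ratio and control second moments; see Mukherjee and Sen (2020) for a discussion. Truncation brings in multivariate normal probabilities. For example, Section 5 of Ingster, Tsybakov and Verzelen (2010) has to expand them over pairs, triples and quadruples of covariates.

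We use instead the moment of order $1+\lambda$, with $0<\lambda\le1$. We split the likelihood ratio according to the true loci that a competing support comes close to, and we shift the Gaussian mean on those loci. The pieces then add up by the binomial theorem.

The tools are borrowed. Subadditivity of $x^\lambda$ underlies the coding bound of Gallager (1965), and Joseph and Barron (2012) split by overlap of supports in sparse regression codes. Derrida et al. (2009) combined subadditivity with a Hölder change of measure for disordered pinning models. Lacoin and Sohier (2017) applied that method to moments of order above one by size-biasing. For averages of independent likelihood ratios, such moments appear in Dümbgen and Spokoiny (2001). We have not found this route to the regression boundary in the literature.

For HC we use Chebyshev's inequality and expand covariances of exceedance indicators, as is customary [see, e.g., Hall and Jin (2010)]. The simplification is that the extra variance caused by nonzero means is controlled by the excess count that those same means produce. Causal SNPs, their neighbors and the remaining SNPs therefore need no separate variance calculations.

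Section 2 describes the model and states the lower bound. Section 3 states the result for HC, and Section 4 is a discussion. The theorems are proved in Appendix A, and the three lemmas they use are proved in Appendix B.

## 2. Genetic model and detection boundary

All limits are taken as $L\to\infty$, and $\ell=\log L$. The $n=L^a$ individuals are independent, where $a>0$. The genotypes are independent of $\varepsilon$ and satisfy $X_{kj}\sim\mathrm{Binomial}(2,q_j)$, with $q<q_j\le1/2$ for a constant $q>0$. The genotypes of each individual have correlation matrix $\Sigma$. In every row of $\Sigma$, at most $\Delta$ entries exceed $\gamma$ in absolute value. We put

$$
\gamma'=\sqrt{\ell/n},\qquad \eta=\gamma+\gamma'.
$$

Fix $\alpha\in(1/2,1)$, and let $K=L^{1-\alpha}$, rounded to an integer. Under $H_1$, the support $M$ of $(\beta_1,\dots,\beta_L)$ is a uniformly random $K$-subset, and the signs $b_j$, $j\in M$, are independent and uniform on $\{\pm1\}$. Both are independent of $(X,\varepsilon)$. The magnitudes are given by

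$$
|\beta_j|\sqrt{2nq_j(1-q_j)}/\sigma=\sqrt{2r_j\ell},\qquad j\in M.
$$

The strengths $r_j$ are uniformly bounded. They may depend on $j$, $L$ and $M$, but not on the signs. The detection boundary is

$$
r^*=r^*(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha<3/4,\\ (1-\sqrt{1-\alpha})^2,&3/4\le\alpha<1.\end{cases}
$$

As usual, lying below or above the boundary means doing so by a fixed margin.

**Definition.** The *risk* of a test is the sum of its type I and type II error probabilities, maximized over the unknown intercept $\beta_0$. A test is *asymptotically powerless* if its risk has lower limit at least 1. A statistic has *asymptotically full power* if the risk tends to 0 for some choice of critical values.

The intercept must be treated as unknown. Otherwise $\sqrt n(\bar Y-\beta_0)/\sigma$, which moves by an amount of order $\sqrt{K\ell}$ under $H_1$, would detect effects below the boundary.

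In our notation, the assumptions used by Wu et al. (2014) are the following.

- (A1) $\Delta\le L^{o(1)}$.
- (A2.1) $\eta K\ell^4\to0$.
- (A2.2) $\eta^2K\ell^3\to0$.
- (A2.3) $\eta K\to0$.
- (A2.4) $\eta^3\le L^{5\alpha-4+o(1)}$.
- (A2.5) $\eta\le L^{-1/2+o(1)}$.

**Theorem 1.** *Assume (A1) and $\eta K\ell\to0$. Suppose that $r_j\le r$ for all $j\in M$, for a constant $r<r^*(\alpha)$. Then every test is asymptotically powerless, even if $\sigma$ is known.*

Since (A2.1) implies $\eta K\ell\to0$, this contains Theorem 1 of Wu et al. (2014).

## 3. Higher Criticism above the boundary

Let $z_j=(X_j-\bar X_j\mathbf 1)/\|X_j-\bar X_j\mathbf 1\|$. The marginal statistics for known and unknown variance are

$$
R_j^\sigma=\frac{\langle z_j,Y\rangle}{\sigma},\qquad R_j=\frac{\sqrt{n-1}\,\langle z_j,Y\rangle}{\|Y-\bar Y\mathbf 1\|}.
$$

Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and set $\nu(t)=2L\bar\Phi(t)$. With $S_j$ equal to either marginal statistic, define

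$$
\mathrm{HC}(t)=\frac{\#\{j:|S_j|>t\}-\nu(t)}{\sqrt{\nu(t)\{1-2\bar\Phi(t)\}}},\qquad
\mathrm{HC}^*(s)=\max\{\mathrm{HC}(t):t\in[s,\sqrt{5\ell}\,]\cap\mathbb N\}.
$$

Finally, let $\delta=\min(1,4r^*)=\min(1,4\alpha-2)$.

**Theorem 2.** *Suppose that $r_j\ge r$ for all $j\in M$, for a constant $r>r^*(\alpha)$. Let $1\le s\le\sqrt{2\delta\ell}$, and assume that*

$$
\eta^2K\ell\to0\qquad\text{and}\qquad B:=\Delta+\eta^2\nu(s)\le L^{o(1)}. \tag{2}
$$

*Then $\mathrm{HC}^*(s)$ based on $R_j^\sigma$ has asymptotically full power, with critical value $\ell^2\sqrt B$. If also $\gamma'K\to0$, the same holds for $\mathrm{HC}^*(s)$ based on $R_j$.*

**Corollary 1.** *Assume (A1), and let the strengths be as in Theorem 2. Then asymptotically full power is attained by*

1. *$\mathrm{HC}^*(\sqrt{2\delta\ell})$ based on $R_j$, under (A2.3);*
2. *$\mathrm{HC}^*(\sqrt{2\delta\ell})$ based on $R_j^\sigma$, under (A2.2) and (A2.4);*
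3. *$\mathrm{HC}^*(1)$ based on either statistic, under (A2.5).*

These statements contain Theorem 2 and Proposition 1 of Wu et al. (2014). Their version of part 1 also assumes (A2.4).

## 4. Discussion

The proof of Theorem 1 explains the shape of the boundary. For any $\lambda\in(0,1]$, it shows that testing is impossible when

$$
1-\alpha(1+\lambda)+\lambda(1+\lambda)r<0.
$$

The best choice of $\lambda$ gives

$$
r^*(\alpha)=\max_{0<\lambda\le1}\frac{\alpha(1+\lambda)-1}{\lambda(1+\lambda)}.
$$

The maximum is at the endpoint $\lambda=1$, which is the ordinary second moment, exactly when $\alpha\le3/4$. Beyond that point it moves into the interior, and this produces the curved branch.

Unequal effect sizes require no extra work. The strong correlations are also unrestricted, and may equal $\pm1$. Besides elementary inequalities, the only results used are the inequalities of Hoeffding and Pinsker and Mills' bound

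$$
y\phi(y)\le(1+y^2)\bar\Phi(y),\qquad y\in\mathbb R.
$$

As in Wu et al. (2014), the power result concerns the discretized statistic $\mathrm{HC}^*$, and nothing is asserted on the boundary itself. Their comparisons with other SNP-set methods are separate results that we do not revisit. The original proofs of Wu et al. (2014) and of Arias-Castro, Candès and Plan (2011) are in supplementary files that we have not consulted. Our comparison in Section 1 is with the truncation method as it appears in the articles cited there.

## Appendix A. Proofs of the main results

Throughout, $L$ is large and $C$ denotes a constant that may change from line to line.

### A.1. Preliminaries

*The design.* Hoeffding's inequality states that the mean of $n$ independent $[0,4]$-valued variables deviates from its expectation by more than $x$ with probability at most $2e^{-nx^2/8}$. Apply it with $x=5\gamma'$ to the variables $X_{kj}$ and $X_{ki}X_{kj}$, and take a union bound. With probability tending to 1, all first and second sample moments are within $5\gamma'$ of their expectations. Since $2q_j(1-q_j)\ge q$, it follows that

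$$
\hat\Sigma_{ij}:=\langle z_i,z_j\rangle=\Sigma_{ij}+O(\gamma'),\qquad
\|X_j-\bar X_j\mathbf 1\|^2=2nq_j(1-q_j)\{1+O(\gamma')\},
$$

uniformly in $i$ and $j$. We condition on such an $X$. All estimates below are uniform in this choice.

Let $V_j=\{i:|\Sigma_{ij}|>\gamma\}$. Then $j\in V_j$, $|V_j|\le\Delta$, and $i\in V_j$ if and only if $j\in V_i$. For a constant $C_0$,

$$
|\hat\Sigma_{ij}|\le C_0\eta\qquad\text{whenever } i\notin V_j. \tag{3}
$$

Put $\xi=\varepsilon/\sigma$. The model (1) becomes

$$
Y=\Big(\beta_0+\sum_{j=1}^L\beta_j\bar X_j\Big)\mathbf 1+\sigma(v+\xi),\qquad v=\sum_{j\in M}b_j\theta_jz_j, \tag{4}
$$

where $\theta_j=\sqrt{2r_j\ell}\,\{1+O(\gamma')\}$. Under $H_0$ we have $v=0$.

*The support.* Call $M$ *separated* if the sets $V_j$, $j\in M$, are disjoint. A given $V_i$ meets at most $\Delta^2$ of the sets $V_j$. Hence separation fails with probability at most $K^2\Delta^2/L\to0$. Conditioning on separation changes the law of the data by $o(1)$ in total variation, and we do so from now on. In particular, (3) applies to any two distinct points of $M$.

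*The boundary.* Let $\lambda=\sqrt{\delta/r^*}-1\in(0,1]$. Then

$$
1-\alpha(1+\lambda)+\lambda(1+\lambda)r^*=0,\qquad
1-\alpha-(\sqrt\delta-\sqrt{r^*})^2=\frac{1-\delta}{2}. \tag{5}
$$

For $\alpha<3/4$, check these with $\lambda=1$ and $\delta=4r^*=4\alpha-2$. For $\alpha\ge3/4$, use $\delta=1$, $1+\lambda=1/\sqrt{r^*}$ and $\alpha=2\sqrt{r^*}-r^*$.

### A.2. Proof of Theorem 1

Increase $r$ slightly, keeping $r<r^*$, so that $\theta_j\le\tau:=\sqrt{2r\ell}$ for all $j\in M$. By assumption, $\kappa:=C_0\eta K\tau^2\to0$.

**Step 1: reduction to a moment.** Give $\beta_0$ an independent $N(0,T^2)$ prior under both hypotheses. For fixed $L$, the term $\sum_j\beta_j\bar X_j$ in (4) is bounded. Deleting it therefore changes the law of $Y$ by a total variation distance that vanishes as $T\to\infty$. Thus every test has risk at least $1-d-o(1)$, where $d$ is the largest total variation distance between the laws of $v+\xi$ and $\xi$ over the designs retained in Section A.1.

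Let $v'$ be an independent copy of $v$, with support $M'$ and signs $b'$. Write $E'$ and $P'$ for averages over this copy. The likelihood ratio of $v+\xi$ to $\xi$ is

$$
\Lambda(y)=E'\exp\{\langle v',y\rangle-\|v'\|^2/2\}.
$$

By the inequalities of Pinsker and Jensen, twice the squared total variation distance is at most

$$
E\log\Lambda(v+\xi)\le\lambda^{-1}\log E\,\Lambda(v+\xi)^\lambda .
$$

It suffices to show that $E\,\Lambda(v+\xi)^\lambda\le1+o(1)$. We do this conditionally on $M$, uniformly in $M$.

**Step 2: splitting by overlap.** Let $H=\{i\in M:V_i\cap M'\neq\emptyset\}$. For $A\subseteq M$, define $\Lambda_A$ by inserting the indicator $\mathbf 1\{H=A\}$ in the expectation that defines $\Lambda$. Since $\lambda\le1$,

$$
\Lambda^\lambda\le\sum_{A\subseteq M}\Lambda_A^\lambda .
$$

If $H=A$, then $M'$ contains a point from each of $|A|$ disjoint sets of size at most $\Delta$. A uniform $K$-subset contains $|A|$ given points with probability at most $(K/L)^{|A|}$. Allowing for the conditioning on separation, we get

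$$
P'(H=A)\le\{1+o(1)\}(K\Delta/L)^{|A|}, \tag{6}
$$

where the $o(1)$ does not depend on $A$.

**Step 3: shifting the mean.** Put

$$
h=\sum_{i\in A}b_i\theta_iz_i,\qquad w=v-(1-\lambda)h .
$$

Thus $w$ is obtained from $v$ by multiplying the coefficients on $A$ by $\lambda$. By (3), $\|h\|^2\le|A|(\tau^2+\kappa)$. Lemma 1 and the Gaussian moment generating function give

$$
E_\xi\,\Lambda_A(v+\xi)^\lambda\le e^{\lambda(1-\lambda)|A|(\tau^2+\kappa)/2}\,
\Big(E'\big[\mathbf 1\{H=A\}\,e^{\langle v',w\rangle}\big]\Big)^\lambda. \tag{7}
$$

Expand $\langle v',w\rangle$ over pairs $(i,j)\in M\times M'$. Since $M'$ is separated, each $V_i$ contains at most one point of $M'$. On $\{H=A\}$ there are therefore exactly $|A|$ pairs with $j\in V_i$. All of them have $i\in A$, so each contributes at most $\lambda\tau^2$. The other pairs obey (3). Hence

$$
\langle v',w\rangle\le\lambda\tau^2|A|+\sum_{i\in M,\,j\in M'}a_{ij}b_ib'_j,\qquad |a_{ij}|\le\kappa/K,
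$$

where the $a_{ij}$ do not depend on the signs.

Average (7) over $b$, and move this average inside the concave power by Jensen's inequality. The event $\{H=A\}$ depends only on the supports, so Lemma 2 applies to the signs. Together with (6), and using $\lambda(1-\lambda)/2+\lambda^2=\lambda(1+\lambda)/2$, this yields

$$
E\,\Lambda_A(v+\xi)^\lambda\le\{1+o(1)\}\,x^{|A|},\qquad
x=2(K\Delta/L)^\lambda e^{\lambda(1+\lambda)\tau^2/2}.
$$

The $o(1)$ again does not depend on $A$, and the factor 2 absorbs $e^{\lambda(1-\lambda)\kappa/2}$.

**Step 4: summing.** By the binomial theorem,

$$
E\,\Lambda(v+\xi)^\lambda\le\{1+o(1)\}(1+x)^K .
$$

By (A1) and the first identity in (5),

$$
Kx\le C\Delta L^{1-\alpha(1+\lambda)+\lambda(1+\lambda)r}=C\Delta L^{-\lambda(1+\lambda)(r^*-r)}\to0 .
$$

Thus $(1+x)^K\to1$, which completes the proof. $\square$

### A.3. Proof of Theorem 2

Note that (2) implies (A1) and $\eta\ell\to0$. By (4), $R_j^\sigma=m_j+W_j$, where $m_j=\langle z_j,v\rangle$ and $W=(\langle z_j,\xi\rangle)_j\sim N(0,\hat\Sigma)$. Let

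$$
N(t)=\#\{j:|R_j^\sigma|>t\},\qquad t_\pm=(1\pm\eta)t .
$$

**Step 1: the unknown variance.** We have $R_j=R_j^\sigma/u$, where

$$
(n-1)u^2=\|v\|^2+2\langle v,\xi\rangle+\|\xi-\bar\xi\mathbf 1\|^2 .
$$

The last term is $\chi^2_{n-1}$. Averaging over the signs gives $E\|v\|^2=O(K\ell)$. If $\gamma'K\to0$, then under either hypothesis

$$
u^2-1=O_P(K\gamma'^2+n^{-1/2})=o_P(\gamma').
$$

So for either choice of $S_j$, with probability tending to 1,

$$
N(t_+)\le\#\{j:|S_j|>t\}\le N(t_-)\qquad\text{for all }t>0. \tag{8}
$$

For $s\le t\le\sqrt{5\ell}$ we will also use

$$
\nu(t_\pm)=\nu(t)\{1+O(\eta\ell)\},\qquad \eta^2\nu(t)\le B,\qquad 1/2\le1-2\bar\Phi(t)\le1 . \tag{9}
$$

The first relation follows from Mills' bound, which gives $|(\log\bar\Phi)'(y)|\le y+1/y$ for $y>0$.

**Step 2: type I error.** Under $H_0$ we have $m=0$. Lemma 3, with $D=0$, and (9) give

$$
E\{N(t_-)-\nu(t)\}^2\le C\{\Delta\nu(t)+\eta^2\ell^2\nu(t)^2\}\le C\ell^2B\,\nu(t).
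$$

By Markov's inequality, the probability that (8) holds and $\mathrm{HC}(t)>\ell^2\sqrt B$ is at most $C\ell^{-2}$. The grid has at most $\sqrt{5\ell}$ points, so the type I error tends to 0.

**Step 3: type II error.** Decrease $r$ so that $r^*<r<\delta$ and $\theta_j-1\ge\sqrt{2r\ell}$ for all $j\in M$. For $j\in M$, averaging over the signs and using (3) gives

$$
E(m_j-b_j\theta_j)^2=\sum_{i\in M\setminus\{j\}}\theta_i^2\hat\Sigma_{ij}^2\le C\eta^2K\ell\to0 .
$$

By Markov's inequality, with probability tending to 1 at least $K/2$ indices satisfy $|m_j|\ge\sqrt{2r\ell}$. Condition on such signs.

Take the single grid point $t=\lceil\sqrt{2\delta\ell}\,\rceil$, for which $\nu(t)=L^{1-\delta+o(1)}$. Put $\mu=EN(t_+)$ and $D=\mu-\nu(t_+)$. By Lemma 3, every index contributes a nonnegative amount to $D$. Therefore

$$
D\ge\frac K2\big\{\bar\Phi(t_+-\sqrt{2r\ell})-2\bar\Phi(t_+)\big\}
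=L^{1-\alpha-(\sqrt\delta-\sqrt r)^2+o(1)}=L^{(1-\delta)/2+c+o(1)},
$$

where $c>0$ by the second identity in (5). Using (9) and $\delta\le1$, we see that each of

$$
\frac1D,\qquad\frac{\sqrt{\nu(t)}}{D},\qquad\frac{\eta\,\nu(t)}{D}
$$

is at most $L^{-c+o(1)}$. Since $\mu\le\nu(t)+D$, it follows that $\Delta\mu/D^2\to0$ and $\eta\ell\mu/D\to0$. Lemma 3 now gives $\operatorname{Var}N(t_+)=o(D^2)$.

Also, $\nu(t)-\nu(t_+)=O\{\eta\ell\,\nu(t)\}=o(D)$. By Chebyshev's inequality and (8), with probability tending to 1,

$$
\mathrm{HC}^*(s)\ge\mathrm{HC}(t)\ge\frac{D}{2\sqrt{\nu(t)}}\ge L^{c+o(1)}>\ell^2\sqrt B .
$$

Neither statistic depends on $\beta_0$, so the risk tends to 0. $\square$

### A.4. Proof of Corollary 1

Each of (A2.2), (A2.3) and (A2.5) implies $\eta^2K\ell\to0$. The last two also imply $\gamma'K\to0$. It remains to check that $\eta^2\nu(s)\le L^{o(1)}$.

In part 3 this is immediate from $\nu(1)\le L$. In parts 1 and 2 we have $\nu(s)\le L^{1-\delta}$, so only the case $\delta=4\alpha-2<1$ needs attention. Under (A2.3),

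$$
\eta^2L^{1-\delta}=O(L^{2\alpha-2+3-4\alpha})=O(L^{1-2\alpha})\to0 .
$$

Under (A2.4),

$$
\eta^2L^{1-\delta}\le L^{(10\alpha-8)/3+3-4\alpha+o(1)}=L^{(1-2\alpha)/3+o(1)}\to0 .\qquad\square
$$

## Appendix B. Lemmas and their proofs

The first two lemmas are standard. We include their proofs for completeness.

**Lemma 1.** *Let $\xi\sim N(0,I_n)$, $0<\lambda\le1$ and $v,h\in\mathbb R^n$. For measurable $F\ge0$,*

$$
E\,F(v+\xi)^\lambda\le e^{\lambda(1-\lambda)\|h\|^2/2}\,\big\{E\,F(v-(1-\lambda)h+\xi)\big\}^\lambda .
$$

*Proof.* By Hölder's inequality, the left side is at most

$$
\big\{E\,F(v+\xi)e^{-(1-\lambda)\langle h,\xi\rangle}\big\}^\lambda\,\big\{Ee^{\lambda\langle h,\xi\rangle}\big\}^{1-\lambda}.
$$

Completing the square shows that the first expectation equals $e^{(1-\lambda)^2\|h\|^2/2}\,EF(v-(1-\lambda)h+\xi)$. The second equals $e^{\lambda^2\|h\|^2/2}$. Finally, $\lambda(1-\lambda)^2+(1-\lambda)\lambda^2=\lambda(1-\lambda)$. $\square$

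**Lemma 2.** *Let $b_1,\dots,b_K,b_1',\dots,b_K'$ be independent uniform signs, and let $|a_{ij}|\le\kappa/K$ with $\kappa<1$. Then*

$$
E\exp\Big(\sum_{i,j}a_{ij}b_ib_j'\Big)\le(1-\kappa^2)^{-1/2}.
$$

*Proof.* Expand the exponential. Every mixed moment of the signs is nonnegative and at most the corresponding moment of independent standard normal variables. So the expectation can only grow if we replace each $a_{ij}$ by $\kappa/K$ and then the signs by normal variables. The result is $Ee^{\kappa gg'}=Ee^{\kappa^2g^2/2}=(1-\kappa^2)^{-1/2}$, where $g$ and $g'$ are independent $N(0,1)$. $\square$

**Lemma 3.** *Let $W\sim N(0,\hat\Sigma)$, with $\hat\Sigma$ as in Section A.1, and suppose that $\eta\ell\to0$. For any $m\in\mathbb R^L$ and $0\le t\le3\sqrt\ell$, put*

$$
N=\#\{j:|m_j+W_j|>t\},\qquad\mu=EN,\qquad D=\mu-\nu(t).
$$

*Then $P(|m_j+W_j|>t)\ge2\bar\Phi(t)$ for every $j$, and*

$$
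\operatorname{Var}N\le C\,(\Delta\mu+\eta\ell\,\mu D+\eta^2\ell^2\mu^2),
$$

*where $C$ does not depend on $m$ or $t$.*

*Proof.* Let $I_j=\mathbf 1\{|m_j+W_j|>t\}$ and $f(x)=\bar\Phi(t-x)+\bar\Phi(t+x)$. Then

$$
EI_j=f(m_j),\qquad E(W_jI_j)=\phi(t-m_j)-\phi(t+m_j)=f'(m_j).
$$

The function $f$ is even, and it is nondecreasing on $[0,\infty)$. This proves the first claim.

Mills' bound gives $y\phi(y)\le C\ell\,\bar\Phi(\min(y,t))$ for $y\le\max(t,1)$. The inequality extends to all $y$, because $y\phi(y)$ decreases on $[1,\infty)$. Hence, for $x\ge0$,

$$
f''(x)=(t-x)\phi(t-x)+(t+x)\phi(t+x)\le C\ell f(x).
$$

Since $f'(0)=0$, we obtain

$$
f'(x)^2=2\int_0^xf'f''\le C\ell\,f(x)\{f(x)-f(0)\}.
$$

By symmetry, the resulting bound holds for all real $x$. The Cauchy–Schwarz inequality then gives

$$
\Big(\sum_j|f'(m_j)|\Big)^2\le C\ell\,\mu D. \tag{10}
$$

Pairs with $i\in V_j$ contribute at most $\Delta\mu$ to the variance, since $\operatorname{Cov}(I_i,I_j)\le EI_j$. For any other pair, $\rho=\hat\Sigma_{ij}$ is $O(\eta)$ by (3). The density of $(W_i,W_j)$ divided by $\phi(x)\phi(y)$ is

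$$
\frac{1}{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}=1+\rho xy+O(\eta^2\ell^2),
$$

uniformly on the square $|x|,|y|\le5\sqrt\ell$. Outside this square, both the joint density and $(1+|xy|)\phi(x)\phi(y)$ have integral $O(L^{-12})$. Integrating against the two indicators gives

$$
\operatorname{Cov}(I_i,I_j)=\rho f'(m_i)f'(m_j)+O\big\{\eta^2\ell^2f(m_i)f(m_j)+L^{-12}\big\}.
$$

Sum over these pairs and apply (10). The remainder $O(L^{-10})$ is absorbed by $\Delta\mu$, because $\mu\ge\nu(3\sqrt\ell)\ge L^{-4}$. $\square$

## References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39** 2533–2556.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60** 2217–2232.

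Derrida, B., Giacomin, G., Lacoin, H. and Toninelli, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. *Comm. Math. Phys.* **287** 867–887.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* **11** 3–18.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

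Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory* **58** 2541–2557.

Lacoin, H. and Sohier, J. (2017). Disorder relevance without Harris criterion: The case of pinning model with $\gamma$-stable environment. *Electron. J. Probab.* **22**. arXiv:1610.06786.

Mukherjee, R. and Sen, S. (2020). On minimax exponents of sparse testing. arXiv:2003.00570.

Wu, Z., Sun, Y., He, S., Cho, J., Zhao, H. and Jin, J. (2014). Detection boundary and Higher Criticism approach for rare and weak genetic effects. *Ann. Appl. Stat.* **8** 824–851.
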